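\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pu}{\mathbb{P}_0}
\newcommand{\est}{\eps_{\mathrm{st}}}
\newcommand{\cC}{\mathcal{C}}

\title{Worst-case adversarial robustness of dense Hopfield networks\\ in the teacher-student setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a dense Hopfield network of even interaction order $p\geq4$, trained on order $N^{p/2}$ examples from a paramagnetic pairwise teacher. Th\'eriault and Tantari obtained a formula for its adversarial robustness by attacking it with a single example. We study arbitrary perturbations of its input, for random sequential updates at zero temperature and $N\to\infty$.

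First, we prove that their formula is the true robustness when the rescaled load $\kappa$ exceeds $2$, and that it is too large for every $\kappa<2$. As the load decreases, attacks built from $k=2,3,\dots$ examples trace an explicit discontinuous curve, which we call the staircase. Except at no more than two loads per step, the staircase gives the robustness up to a $4\%$ change of load, and gives it exactly on every step $k<4^{p-3}$.

Second, we show that the staircase ends. An attack shaped like a Hamming ball beats it on step $4^p/2-2p$, and the first step on which it fails is $(\frac12+o(1))4^p$ as $p\to\infty$.

Finally, we find the robustness as $\kappa\to0$, with its exact constant. It is smaller than the one-example formula by a factor of order $[\log(1/\kappa)]^{1/(p-1)}$.
\end{abstract}

\section{Introduction}

A Hopfield network repairs a corrupted pattern by lowering an energy built from stored data \cite{hopfield}. Dense Hopfield networks use $p$-body interactions for this purpose, which increases their capacity \cite{gardner,kh16}. They can also be hard to fool with adversarial inputs \cite{kh18}. To understand when and why, Th\'eriault and Tantari (T \& T) studied them in the teacher-student setting \cite{alemanno}, where the network sees only noisy examples of the pattern that it must retrieve \cite{tt}, \cite[Chapter 2]{thesis}. They attacked the student by overwriting part of its input with one training example, and derived the critical size of this attack from replica equations. They also asked whether efficient attacks involve only a few of the stored weights.

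The failure of one attack does not guarantee robustness, since an adversary can choose among exponentially many perturbations. Guarantees against all of them have been studied for networks that store their target explicitly. Newman proved that random memories are surrounded by energy barriers \cite{newman}, and Koml\'os and Paturi showed that the pairwise network corrects any $0.024N$ errors at low load \cite{kp}. Errors aligned with other memories have long been known to be more harmful than random ones \cite{mv,kp}. For dense networks, random errors are treated in \cite{demircigil,mimura}, and Gaikwad recently gave sufficient conditions for resisting adversarial errors under separation and interference assumptions \cite{gaikwad}. None of these works gives matching bounds for the student of T \& T, whose target is encoded only in weak correlations within the examples.

In this work, we determine how far their formula can be promoted to a worst-case guarantee, and what replaces it beyond that point. In Section \ref{sec:overview}, we recall their model and result. In Section \ref{sec:setting}, we define worst-case robustness. In Section \ref{sec:stairs}, we present the staircase of many-example attacks. In Section \ref{sec:end}, we locate its end, and in Section \ref{sec:small}, we treat small loads. Section \ref{sec:ideas} explains the method. The proofs are in the Appendices and do not use replicas.

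\section{Overview of Th\'eriault and Tantari's results}\label{sec:overview}

A pairwise teacher with pattern $\xi^*\in\{-1,1\}^N$ and inverse temperature $0<\beta^*<1/2$ generates independent examples $\sigma^1,\dots,\sigma^M$ from
\[
P(\sigma\mid\xi^*)\propto\exp\Big(\frac{2\beta^*}{N}\sum_{i<j}\xi_i^*\xi_j^*\sigma_i\sigma_j\Big).
\]
The student has an even interaction order $p\geq4$ and the Hamiltonian
\[
H[\xi\mid\sigma]=-\frac{p!}{N^{p-1}}\sum_{a=1}^M\ \sum_{i_1<\dots<i_p}\sigma^a_{i_1}\cdots\sigma^a_{i_p}\,\xi_{i_1}\cdots\xi_{i_p}.
\]
We work throughout in the finite-noise scaling $M=\lfloor\alpha N^{p/2}/(p/2+1)!\rfloor$, with $p,\alpha,\beta^*$ fixed as $N\to\infty$. We write
\[
r=p-1,\qquad \kappa=\eta\alpha,\qquad \eta=\frac{(p-1)!!}{(p/2+1)!}\Big(\frac{2\beta^*}{1-2\beta^*}\Big)^{p/2},
\]
and call $\kappa$ the load. The constant $\eta$ is that of \cite{tt}, where it is evaluated for $p=4$.

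T \& T start the student from $\xi^*$ with a random fraction $\eps$ of the entries replaced by those of one example. This flips about $\eps N/2$ spins. Their saddle-point equations, which allow a macroscopic overlap with at most one example, predict retrieval at zero temperature up to
\begin{equation}\label{eq:tt}
\eps^*=\frac{\kappa^{1/r}}{1+\kappa^{1/r}}.
\end{equation}

\section{Worst-case attacks in the teacher-student setting}\label{sec:setting}

By a gauge transformation, we take $\xi^*=(1,\dots,1)$. We identify a state $\xi$ with its set of errors $A=\{i:\xi_i=-1\}$. Its \emph{size} is $\eps(\xi)=2|A|/N$, which matches the normalization of Eq.~\eqref{eq:tt}. Its overlap with the teacher is $q=1-\eps$.

The student uses random sequential updates at zero temperature. Each site has an independent Poisson clock of rate one. When it rings, $\xi_i$ takes the sign of the local field
\[
h_i(\xi)=\frac{r!}{N^r}\sum_{a=1}^M\sigma_i^a\sum_{\substack{j_1<\dots<j_r\\ j_l\neq i}}\sigma^a_{j_1}\cdots\sigma^a_{j_r}\,\xi_{j_1}\cdots\xi_{j_r},
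\]
with ties decided by a fair coin. The energy never increases.

We write whp for ``with probability tending to one over the examples''. The probabilities $1-o(1)$ in the following definitions refer to the dynamics.
\begin{itemize}
\item A size $\eps$ is \emph{safe} if, whp, every initial state of size at most $\eps$ is absorbed at $\xi^*$ in time $O(\log N)$ with probability $1-o(1)$.
\item A size $\eps$ is \emph{unsafe} if there is $c>0$ such that, whp, some initial state of size at most $\eps$ keeps at least $cN$ errors until time $e^{cN}$ with probability $1-o(1)$.
\end{itemize}
Let $\eps_-$ be the supremum of the safe sizes and $\eps_+$ the infimum of the unsafe ones. Then $\eps_-\leq\eps_+$. When they agree, their common value is the worst-case robustness.

\section{Results and discussion}

\subsection{A staircase of attacks}\label{sec:stairs}

Choose $k$ examples, and place all the errors on sites where each of them disagrees with the teacher. Every error then increases $k$ overlaps at once, and the field on these sites is close to $\kappa(1-\eps)^r-k\eps^r$. It has the wrong sign when
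\[
\theta(\eps):=\kappa\Big(\frac{1-\eps}{\eps}\Big)^r<k,\qquad\text{that is,}\qquad
\eps>\eps_k:=\frac{(\kappa/k)^{1/r}}{1+(\kappa/k)^{1/r}}.
\]
Only a fraction $2^{-k}$ of the sites is available. The attack therefore needs $\eps_k<2^{1-k}$, or equivalently
\[
\kappa<\kappa_k:=\frac{k}{(2^{k-1}-1)^r}\qquad(\kappa_1=\infty,\ \kappa_2=2).
\]
We say that $\kappa$ is on \emph{step} $k$ if $\kappa_{k+1}<\kappa\leq\kappa_k$, and we then set $\est(\kappa)=\eps_k$. This \emph{staircase} increases along each step and jumps between steps. A load on step $k$ is \emph{regular} if $\theta(2^{1-k})\notin\{k,k-2\}$. This excludes at most two loads per step, at which a limiting field vanishes.

The competing attacks are controlled by the relative entropy, in bits, of a spin with mean $\mu$:
\[
D(\mu)=\tfrac{1+\mu}{2}\log_2(1+\mu)+\tfrac{1-\mu}{2}\log_2(1-\mu),\qquad b_s=\min_{0<\mu\leq1}\frac{D(\mu)}{\mu^s}.
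\]
Lemma \ref{lem:b} shows that $\max\{0.96,\,1-3\cdot4^{-s}\}\leq b_s<1$ for integers $s\geq3$.

\begin{theorem}\label{thm:stairs}
Let $p\geq4$ be even and $0<\beta^*<1/2$.
\begin{enumerate}
\item[(a)] At every load, $\eps_-\geq\est(b_r\kappa)$. At every regular load, $\eps_+\leq\est(\kappa)$.
\item[(b)] At every regular load on a step $k<4^{p-3}$,
\begin{equation}\label{eq:exact}
\eps_-=\eps_+=\frac{(\kappa/k)^{1/(p-1)}}{1+(\kappa/k)^{1/(p-1)}}.
\end{equation}
\item[(c)] If $\kappa>2$, then $\eps_-=\eps_+=\eps^*$. If $\kappa<2$, then $\eps_+\leq\eps_2<\eps^*$.
\end{enumerate}
\end{theorem}

Above $\kappa=2$, no perturbation improves on the attack of T \& T. At $\kappa=2$, the robustness jumps between $1/2$ and $2^{1/r}/(1+2^{1/r})$, although nothing happens to the local stability of $\xi^*$. Below this load, the two-example attack ends near a state that has overlap $1/2$ with the teacher and with both examples. This is a mixture state in the sense of \cite{ags}, which a one-example ansatz cannot describe.

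For $p=4$, Eq.~\eqref{eq:exact} covers all $\kappa>4/343\approx0.012$ other than $2$, $1/9$ and $1/27$. Some values follow. The simulations of \cite{tt} use $\eta=1$, so that $\kappa=\alpha$.
\begin{center}
\begin{tabular}{l|ccccc}
Load $\kappa$ & $3$ & $1.5$ & $0.5$ & $0.1$ & $0.02$\\\hline
Examples in the optimal attack & $1$ & $2$ & $2$ & $3$ & $3$\\
One-example formula $\eps^*$ & $0.591$ & $0.534$ & $0.442$ & $0.317$ & $0.213$\\
Worst-case robustness & $0.591$ & $0.476$ & $0.386$ & $0.243$ & $0.158$
\end{tabular}
\end{center}

The examples play the role of the weights in this model. The next result answers, for this model, the question of how many weights an attack must involve.

\begin{proposition}\label{prop:few}
Fix $j\geq1$, $\eps_0<\eps_j$ and a sequence $\delta_N\to0$. Consider the states of size at most $\eps_0$ whose overlaps with all but $j$ examples are at most $\delta_N$ in absolute value. Whp, each of them is absorbed at $\xi^*$ with probability $1-o(1)$.
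\end{proposition}

Wherever Eq.~\eqref{eq:exact} holds, $k$ examples are thus necessary and sufficient for an optimal attack. Together with Proposition \ref{prop:cube}, the case $j=1$ also proves that Eq.~\eqref{eq:tt} is the threshold of one-example attacks at every load.

\subsection{The end of the staircase}\label{sec:end}

One might expect Eq.~\eqref{eq:exact} to hold on every step, but it does not. Let $k_p$ be the first step that contains a regular load at which it fails.

\begin{theorem}\label{thm:end}
For every even $p\geq4$,
\[
4^{p-3}\leq k_p\leq\tfrac12\,4^p-2p.
\]
Moreover, $k_p/4^p\to1/2$ as $p\to\infty$.
\end{theorem}

The better attack uses $n=4^p/2$ examples and flips the sites where at least $n-1$ of them disagree with the teacher. Tolerating one exception weakens the adversarial field by about $2p$ examples' worth, but multiplies the number of available sites by $n+1$. The second effect wins when $n$ reaches $4^p/2$. Theorem \ref{thm:end} says that, to leading order in large $p$, no other attack wins earlier.

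\subsection{Robustness at small load}\label{sec:small}

\begin{theorem}\label{thm:small}
For fixed even $p\geq4$, both $\eps_-$ and $\eps_+$ satisfy
\[
\eps_\pm=(1+o(1))\left[\frac{(p-1)\,b_p\,\kappa}{\log_2(1/\kappa)}\right]^{1/(p-1)}\qquad\text{as }\kappa\to0.
\]
\end{theorem}

Since $\eps^*\sim\kappa^{1/(p-1)}$, the one-example formula is too large by an unbounded factor. The staircase has the asymptotics of Theorem \ref{thm:small} with $b_p$ replaced by $1$, so it is not optimal at any sufficiently small load. An asymptotically optimal attack uses order $\log(1/\kappa)$ examples, of which a small fixed fraction agree with the teacher on each flipped site.

\subsection{Reduction to the Boolean cube}\label{sec:ideas}

Only boundedly many examples can overlap appreciably with a given state. We show that the others produce the teacher's field, simultaneously for all states (Appendix \ref{app:fields}). The method is a union bound with truncation, in the tradition of \cite{newman,kp}. Labelling each site by the entries of the few relevant examples turns an attack into a measure on a Boolean cube, and turns the sites with a wrong field into a halfspace. Retrieval succeeds if this halfspace is always smaller than the attack that created it.

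Appendix \ref{app:cube} bounds its size in both directions. It borrows the entropic proof of Chang's inequality \cite{imr}, the code-anticode argument \cite{delsarte} and Huffman's merging rule \cite{huffman}. The lower bound is related to local tail inequalities for Rademacher sums \cite{dl,kk}. Competition between subcubes and Hamming balls is familiar from the level-one inequality \cite{odonnell}. Here we need the sharp tail probability at integer thresholds, and the point at which subcubes stop attaining it. Appendices \ref{app:retrieval} and \ref{app:attacks} convert these bounds into the lower and upper bounds of the three theorems.

\section{Conclusion}

The formula of T \& T is a sharp worst-case guarantee for $\kappa>2$ and is not a guarantee for $\kappa<2$. With less data, an adversary gains by combining examples, and the number that it needs grows like $\log(1/\kappa)$. Unanimous combinations are optimal for about $4^p/2$ steps at large $p$, after which nearly unanimous ones can do better.

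We have not found an exact formula at the irregular loads, nor at a fixed load past the end of the staircase. For $p=4$, we only know that $4\leq k_4\leq120$, and it would be interesting to decide whether $k_p=4^p/2-2p$ for all even $p\geq4$. Positive temperature, the large-noise scaling of \cite{tt}, and adversaries that also control the order of the updates are not covered by our results.

\appendix

\section{Uniform form of the local fields}\label{app:fields}

Constants $c,C>0$ do not depend on $N$. Define
\[
x_i^a=-\sigma_i^a,\qquad v_a(A)=\frac2N\sum_{i\in A}x_i^a,\qquad \Phi(\xi)=-\frac1NH[\xi\mid\sigma]=\frac1N\sum_i\xi_ih_i(\xi).
\]
The overlap of $\xi$ with $\sigma^a$ is $m_a=m_a^*+v_a$, where $m_a^*=N^{-1}\sum_i\sigma_i^a$. Note that $|v_a|\leq\eps$, and that $\Phi$ never decreases under the dynamics.

\begin{lemma}\label{lem:fields}
There is a sequence $\tau=\tau_N\to0$ for which the following hold whp, uniformly over all states. Let $\Gamma=\{a:|v_a(A)|>\tau\}$.
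\begin{enumerate}
\item[(a)] For each set $J$ of at most $\lceil6/\tau^2\rceil$ examples, $(x_i^a)_{a\in J}$ takes each value in $\{-1,1\}^J$ at $(1+o(1))2^{-|J|}N$ sites, and
\[
\sum_{a\in J}[v_a(A)-v_a(A')]^2\leq5|A\triangle A'|/N.
\]
The set $\Gamma$ has at most this many elements, and $\max_a|m_a^*|\leq N^{-1/4}$.
\item[(b)] At all but $o(1)|A|$ sites, $h_i=\kappa q^r-\sum_{a\in\Gamma}v_a^rx_i^a+o(1)$.
\item[(c)] $\Phi=\kappa q^p+\sum_{a\in\Gamma}v_a^p+o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a small $\gamma>0$. We find a fixed $\tau\leq\gamma$ for which the claims hold whp with errors $O(\sqrt\gamma)$. Letting $\gamma\to0$ slowly with $N$ then proves the lemma.

\emph{Moments.} Under the uniform law, a sum $V=|I|^{-1/2}\sum_{i\in I}\pm\sigma_i$ with fixed signs satisfies $\E e^{\lambda V^2}\leq(1-2\lambda)^{-1/2}$ for $0\leq\lambda<1/2$. The teacher's density relative to that law is at most $\exp(\beta^*N^{-1}(\sum_i\sigma_i)^2)$. Since $\beta^*<1/2$, H\"older's inequality gives, under the teacher's law,
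\begin{equation}\label{eq:subg}
\E e^{cV^2}\leq C.
\end{equation}
Condition on all examples of $J$ but one and take a union bound. Whp, $|N^{-1}\sum_i\prod_{a\in J}\sigma_i^a|\leq N^{-1/4}$ for all nonempty $J$ of the size allowed in (a). Fourier inversion gives the equidistribution. The Gram matrix of $(\sigma^a/\sqrt N)_{a\in J}$ has norm at most $5/4$, which gives the inequality. Taking $A'=\emptyset$ shows that $\Gamma$ cannot contain $\lceil6/\tau^2\rceil$ examples. This proves (a).

\emph{Mean field.} Let $e_l$ be the elementary symmetric polynomials. For $y\in\{-1,1\}^{N-1}$ with sum $Nz$, we have $l!\,e_l(y)/N^l=K_l(z)$, where
\[
K_0=1,\qquad K_1=z,\qquad K_{l+1}=zK_l-\frac{l(N-l)}{N^2}K_{l-1}.
\]
Thus $K:=K_r$ equals $z^r$ plus bounded multiples of $N^{-j}z^{r-2j}$, $j\geq1$, and
\[
h_i(\xi)=\sum_a\sigma_i^aK(m_a-\sigma_i^a\xi_i/N),\qquad \E h_i(\xi)=M\chi_NK(q-\xi_i/N),
\]
where $\chi_N=\E[\sigma_1\cdots\sigma_p]$ for one example $\sigma$. By the analogous recursion for $N$ variables, $p!\,e_p(\sigma)/N^{p/2}$ is a polynomial in $N^{-1/2}\sum_i\sigma_i$ whose coefficients tend to those of the Hermite polynomial $\mathrm{He}_p$. Its argument converges, with all moments, to a centered Gaussian of variance $(1-2\beta^*)^{-1}$. Hence $N^{p/2}\chi_N\to(p-1)!!\,[2\beta^*/(1-2\beta^*)]^{p/2}$, and $M\chi_N\to\kappa$.

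By Eq.~\eqref{eq:subg}, the centered fourth moment of $h_i(\xi^*)$ is $O(M^2N^{-2r})=O(N^{-2})$. Therefore $\max_i|h_i(\xi^*)-\kappa|=o(1)$ whp.

\emph{Fluctuations.} Fix nonempty sets of sites $A,B$ and put $n=|A|+|B|$. Let $X_a$ be the contribution of example $a$ to $\sum_{i\in B}[h_i(\xi)-h_i(\xi^*)]$. Set
\[
R_a=|m_a^*|+|v_a|+N^{-1/2},\qquad
G_a=1+N(m_a^*)^2+\frac{(\sum_{i\in A}\sigma_i^a)^2}{|A|}+\frac{(\sum_{i\in B}\sigma_i^a)^2}{|B|}.
\]
Then $R_a^2\leq CG_a/N$ and $\E e^{cG_a}\leq C$. Since $|K'(z)|\leq C(|z|+N^{-1/2})^{p-2}$,
\[
|X_a|\leq\Big|\sum_{i\in B}\sigma_i^a\Big|\,|K(m_a)-K(m_a^*)|+C\frac{|B|}{N}R_a^{p-2}\leq C\frac nNG_aR_a^{p-2}.
\]
Let $Y_a=(N/n)X_a\mathbf 1\{|v_a|\leq\tau,\ |m_a^*|\leq\tau\}$. For large $N$,
\[
|Y_a|\leq C\tau^{p-2}G_a\qquad\text{and}\qquad Y_a^2\leq CN^{2-p}G_a^p,
\]
with $C$ independent of $\tau$. Take $\lambda=c'\tau^{2-p}$ with $c'$ a small constant. The inequality $e^y\leq1+y+y^2e^{|y|}$ gives $\E e^{\pm\lambda(Y_a-\E Y_a)}\leq\exp(C\lambda^2N^{2-p})$. As $MN^{2-p}=O(1)$,
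\[
P\Big(\Big|\sum_a(Y_a-\E Y_a)\Big|>\gamma N\Big)\leq\exp(-\lambda\gamma N+O(1)).
\]
Choose $\tau$ so that $\lambda\gamma\geq2$. A union bound then covers all of the at most $4^N$ pairs $(A,B)$.

The truncation acts only when $G_a\geq c\tau^2N$, so it changes $\sum_a\E X_a$ by $o(n)$. On the event of (a), the truncated examples are exactly those of $\Gamma$. There are boundedly many of them, and each has $X_a=v_a^r\sum_{i\in B}\sigma_i^a+o(|B|)$. The residuals $\Delta_i=h_i-\kappa q^r+\sum_{a\in\Gamma}v_a^rx_i^a$ therefore satisfy
\[
\Big|\sum_{i\in B}\Delta_i\Big|\leq2\gamma(|A|+|B|)\qquad\text{for all }A,B.
\]
The choices $B=\{i:\pm\Delta_i>\sqrt\gamma\}$ give $|B|=O(\sqrt\gamma)|A|$, which is (b). The choices $B=\{i:\pm\Delta_i>0\}$ give $\sum_i|\Delta_i|\leq6\gamma N$, which yields (c).
\end{proof}

\section{Inequalities on the Boolean cube}\label{app:cube}

Let $\Pu$ be the uniform law on $\{-1,1\}^n$, with $n$ arbitrary. A law $\nu$ is \emph{$\ell$-spread} if $\nu\leq2^\ell\,\Pu$. We associate with it
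\[
\mu_a=\E_\nu x_a,\qquad w_a=\mu_a^r,\qquad S(x)=\sum_aw_ax_a,\qquad T=\E_\nu S=\sum_a\mu_a^p.
\]
For a state with $A\neq\emptyset$, let $\nu$ be the law of $x_i=(x_i^a)_{a\in\Gamma}$ for $i$ uniform in $A$. By Lemma \ref{lem:fields}, it is $(L(\eps)+o(1))$-spread, where $L(\eps)=\log_2(2/\eps)$, and $v_a=\eps\mu_a$. Moreover,
\begin{equation}\label{eq:link}
-h_i=\eps^r[S(x_i)-\theta(\eps)]+o(1),\qquad \Phi=\kappa(1-\eps)^p+T\eps^p+o(1),
\end{equation}
the first equality holding at all but $o(1)|A|$ sites.

In the rest of this Appendix, we reflect coordinates so that $\mu_a\geq0$, and we write $W=\sum_aw_a$. Subadditivity of entropy gives, for every $\ell$-spread law,
\begin{equation}\label{eq:entropy}
b_s\sum_a\mu_a^s\leq\sum_aD(\mu_a)\leq\mathrm{KL}(\nu\,\|\,\Pu)\leq\ell.
\end{equation}

\begin{lemma}\label{lem:b}
For each integer $s\geq3$, the minimum defining $b_s$ is attained in $(0,1)$, and $\max\{0.96,\,1-3\cdot4^{-s}\}\leq b_s<1$.
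\end{lemma}

\begin{proof}
The series $D(\mu)\ln2=\sum_{j\geq1}\mu^{2j}/[2j(2j-1)]$ shows that $f_s=D/\mu^s$ is convex. It diverges at $0$, while $f_s(1)=1$ and $f_s'(1^-)=\infty$. So its minimizer $\hat\mu$ is interior and $b_s<1$. Use $D'(\hat\mu)=sD(\hat\mu)/\hat\mu$, the identity $D+(1-\mu)D'=\log_2(1+\mu)$ and Bernoulli's inequality to obtain
\[
\log_2(1+\hat\mu)=D(\hat\mu)\Big[1+s\frac{1-\hat\mu}{\hat\mu}\Big]\leq\frac{D(\hat\mu)}{\hat\mu^s}=b_s.
\]
Also, $\hat\mu\geq\mu$ whenever $\mu D'(\mu)\leq sD(\mu)$. For $s=3$ and $\mu=35/37$, the two sides are $2.445\ldots$ and $2.462\ldots$, so $b_3\geq\log_2(72/37)>0.96$. For $s\geq4$, take $\mu=1-4^{1-s}$. Then $\log_2(1+\mu)\geq1-3\cdot4^{-s}$ and $D'(\mu)\leq s-\frac12$. The identity gives $D(\mu)\geq1-(4s+1)4^{-s}\geq1-\frac1{2s}$, as required.
\end{proof}

\subsection{Upper bounds on the halfspace}

\begin{lemma}\label{lem:pack}
Let $w_a\in[0,1]$ be any weights, $k\geq1$ an integer and $z\geq k$. Suppose that $\Pu(\sum_aw_ax_a>z)>2^{-k-1}$. After adding zero weights if necessary, the indices can be split into $k+2$ groups with total weights $g=g_1\leq\dots\leq g_{k+2}$ such that
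\[
g_3+\dots+g_{k+2}>z,\qquad g_{k+2}>1,\qquad g>1/2,
\]
and every member of the heaviest group has $w_a\leq g$. In particular, $\sum_aw_a>z+2g>z+1$.
\end{lemma}

\begin{proof}
Start from at least $k+2$ singletons, and merge the two lightest groups until $k+2$ remain. After any merge, all groups are and remain at least as heavy as each of the two merged parts. Each final group that is not a singleton is therefore a union of two parts of weight at most $g$.

Flipping an even number of groups defines an action on the cube with orbits of size $2^{k+1}$. Two distinct points of an orbit are opposite on at least two groups. The average of $\sum_aw_ax_a$ over the two points is thus at most $g_3+\dots+g_{k+2}$, and at most one point per orbit exceeds this value. The hypothesis forces $g_3+\dots+g_{k+2}>z\geq k$. So $g_{k+2}>1$, the heaviest group is not a singleton, and $2g\geq g_{k+2}>1$.
\end{proof}

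The exactness of step $k$ rests on the following property:
\begin{equation}\tag{$Q_k$}
\Pu(S>k)\leq2^{-k-1}\quad\text{for every $(k+1)$-spread law.}
\end{equation}

\begin{lemma}\label{lem:explicit}
Property $(Q_k)$ holds for $1\leq k<4^{p-3}$.
\end{lemma}

\begin{proof}
Suppose that it fails, and apply Lemma \ref{lem:pack} with $z=k$. Let $\varphi\geq b_r$ be the minimum of $f_r(\mu)$ over $\mu\in(0,1]$ with $\mu^r\leq g$. Each of the two lightest groups contributes at least $\varphi g$ to $\sum_aD(\mu_a)$. Indeed, either all its weights are at most $g$, or one member already has $D(\mu_a)\geq D(g^{1/r})\geq\varphi g$. The other groups contribute more than $(\varphi-b_r)+b_rk$, by the properties of the heaviest one. Eq.~\eqref{eq:entropy} gives
\begin{equation}\label{eq:fail}
\varphi(1+2g)<2+(1-b_r)(k-1).
\end{equation}

For $r\geq5$, the right side is below $2+3/16$. If $g\geq0.6$, the left side is at least $2.2\,b_r>2.19$. If $g<0.6$, then $D(\mu)\geq0.96\mu^3$ gives $\varphi\geq0.96\cdot0.6^{-2/5}>1.17$, and the left side exceeds $2.34$.

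For $r=3$, the right side is at most $2.08$. Since $g\geq\max\{1/2,\mu^3\}$ in the definition of $\varphi$, the left side is at least the minimum of $\max\{2f_3,\,f_3+2D\}$. At $\mu_0=2^{-1/3}$, we have $D=0.5210\ldots$ and $D'=1.560\ldots$, so both functions equal $4D>2.08$. The first one decreases on $(0,\mu_0]$, because $\mu_0<35/37$. The second one is convex with derivative $4D'-6D/\mu_0>0$ at $\mu_0$, so it increases on $[\mu_0,1]$. In every case, Eq.~\eqref{eq:fail} is contradicted.
\end{proof}

To reach the sharp range, we use the pointwise bound $\nu\leq2^\ell\,\Pu$ as well as its entropic consequence.

\begin{lemma}\label{lem:sharp}
Fix $\gamma\in(0,1)$. For all sufficiently large $p$, property $(Q_k)$ holds whenever $2\leq k+1\leq(2-\gamma)4^r$.
\end{lemma}

\begin{proof}
Suppose that it fails along a sequence $r\to\infty$, to which the asymptotic notation of this proof refers. Put $\ell=k+1$. Lemma \ref{lem:pack} gives $W>k+2g>\ell$. The numbers $D(\mu_a)-b_rw_a$ are nonnegative, and their sum is at most $(1-b_r)\ell\leq6$. Therefore
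\begin{equation}\label{eq:budget}
\sum_{a\in I}[D(\mu_a)-w_a]\leq6\qquad\text{for every set of indices }I.
\end{equation}

\emph{Three classes of coordinates.} Let $u_a=(1-\mu_a)/2=\nu(x_a=-1)$, and split the indices into
\[
I_0=\{u_a\leq r^{-3}\},\qquad I_1=\{r^{-3}<u_a\leq r^{-1/2}\},\qquad I_2=\{u_a>r^{-1/2}\}.
\]
On $I_2$, we have $w_a\leq\mu_a^3e^{-2(r-3)/\sqrt r}=o(1)D(\mu_a)$. By Eq.~\eqref{eq:budget}, $\sum_{I_2}w_a=o(1)$.

On $I_1$, put $y_a=\min\{ru_a,1\}$. Then $1-w_a\geq0.8y_a$, $u_a\leq r^{-1/2}y_a$ and $1-D(\mu_a)\leq u_a\log_2(er^3)=o(1)y_a$. By Eq.~\eqref{eq:budget}, $\sum_{I_1}y_a\leq12$. Hence $|I_1|\leq12r^2$ and $\sum_{I_1}u_a\leq12r^{-1/2}$.

On $I_0$, both $w_a$ and $D(\mu_a)$ are $1-o(1)$, so $|I_0|\leq(2-\gamma+o(1))4^r$. We also have $1-w_a\geq(2r-2/r)u_a$. Let $Z$ be the number of minus signs in $I_0$. By Eq.~\eqref{eq:entropy},
\[
\E_\nu Z=\sum_{I_0}u_a\leq\sum_a(\mu_a^{r-1}-\mu_a^r)\leq\ell/b_{r-1}-\ell=O(1).
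\]

\emph{Counting configurations.} Consider the integer $m=|I_0|+|I_1|-\ell$. We claim that
\begin{equation}\label{eq:claim}
2r\,\E_\nu Z\geq m-o(1).
\end{equation}
We may assume $m\geq1$. Every configuration on $I_0\cup I_1$ has $\nu$-probability at most $2^{-m}$. For fixed $j\geq0$, at most $(2-\gamma+o(1))4^{rj}$ configurations on $I_0$ have $Z\leq j$, because $(2-\gamma)^j/j!\leq2-\gamma$. Separate the event that $I_1$ carries more than $i$ minus signs and apply Markov's inequality to it. This gives
\[
\nu(Z\leq j)\leq(2-\gamma+o(1))\,2^{2rj-m}(12r^2+1)^i+\frac{12r^{-1/2}}{i+1}.
\]
Taking $i=0$ and $i=\lfloor r^{2/3}\rfloor$, respectively, we find
\[
\nu(Z>j)\geq\begin{cases}\gamma/2-o(1)&\text{if }m\geq2rj+1,\\ 1-o(1/r)&\text{if }m\geq2rj+\gamma r/2.\end{cases}
\]
As $\E_\nu Z$ is bounded, $m=O(r)$. Write $m=2rj+s$ with $1\leq s\leq2r$, so that $j$ is bounded. In $\E_\nu Z\geq\sum_{l=0}^j\nu(Z>l)$, the terms with $l<j$ are $1-o(1/r)$. The last term is at least $s/(2r)-o(1/r)$, by the first bound if $s<\gamma r/2$ and by the second otherwise. This proves Eq.~\eqref{eq:claim}.

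\emph{Contradiction.} We now have
\[
k+2g<W=\ell+m-\sum_{I_0\cup I_1}(1-w_a)+o(1)\leq k+1-\sum_{I_1}(1-w_a)+o(1).
\]
Since $g>1/2$, it follows that $g=1/2+o(1)$ and that $w_a=1-o(1)$ throughout $I_0\cup I_1$. The weights not exceeding $g$ thus lie in $I_2$ and have total $o(1)$. But the heaviest group of Lemma \ref{lem:pack} consists of such weights and has total greater than $1$.
\end{proof}

\subsection{A lower bound on the halfspace}

\begin{lemma}\label{lem:expand}
For every $\ell$-spread law and $0\leq z<T$, we have $\Pu(S>z)\geq2^{-\ell}(T-z)/2$.
\end{lemma}

\begin{proof}
Let $F(s)=\max\{s-z,0\}$ and $S_a=S-w_ax_a$. Averaging over $x_a$ gives
\[
\E_0[x_aF(S)]=\tfrac12\E_0[F(S_a+w_a)-F(S_a-w_a)]\leq w_a\Pu(S_a+w_a>z)\leq2w_a\Pu(S>z).
\]
Since $\sum_aw_a^2\leq T$, we get $\E_0[SF(S)]\leq2T\,\Pu(S>z)$. The function $sF(s)$ is nonnegative and convex, so $\E_0[SF(S)]\geq2^{-\ell}\E_\nu[SF(S)]\geq2^{-\ell}T(T-z)$.
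\end{proof}

\section{Lower bounds on the robustness}\label{app:retrieval}

Let $\Psi(\ell)$ be the least $z\geq0$ such that $\Pu(S>z)\leq2^{-\ell}$ for all $\ell$-spread laws.

\begin{lemma}\label{lem:retrieve}
Let $\eps_0<1$ and $\gamma\in(0,1)$. If $\Psi(L(\eps)+\gamma)\leq(1-\gamma)\theta(\eps)$ for all $0<\eps\leq\eps_0$, then $\eps_-\geq\eps_0$.
\end{lemma}

\begin{proof}
Let $B=\{i:h_i\leq0\}$. By Lemma \ref{lem:fields}(a), $\sum_\Gamma|v_a|^r\leq5\eps/2$. Below a fixed small size, part (b) therefore gives $|B|=o(1)|A|$. In particular, $\xi^*$ is absorbing. Between that size and $\eps_0$, Eq.~\eqref{eq:link} shows that all but $o(1)|A|$ sites of $B$ have $S(x_i)>(1-\gamma)\theta(\eps)$. By equidistribution, $|B|\leq(2^{-\gamma}+o(1))|A|$. Hence $|B|\leq(1-c)|A|$ at all states of size at most $\eps_0$.

Errors appear at rate at most $|B\setminus A|$ and disappear at rate at least $|A\setminus B|$. These numbers satisfy
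\[
|B\setminus A|\leq|A\setminus B|-c|A|\leq(1-c)|A\setminus B|.
\]
So $(1-c)^{-|A|}$ is a supermartingale until the size exceeds $\eps_0$. From any fixed smaller size, such an exit has exponentially small probability. The drift of $|A|$ before exit is at most $-c|A|$, so the probability of having neither exited nor reached $\xi^*$ by time $t$ is at most $Ne^{-ct}$.
\end{proof}

Let $\kappa$ be on step $k$ and let $\eps_0<\eps_k$. Then $\theta(\eps_0)>k$ and $\theta(2^{-k})>k+1$, and $\eps^r\theta(\eps)$ is decreasing. Writing $\ell=L(\eps)+\gamma=k+1+y$, we deduce that, for small $\gamma$ and all $\eps\leq\eps_0$,
\begin{equation}\label{eq:margin}
(1-\gamma)\theta(\eps)\geq z(\ell):=\begin{cases}k&\text{if }y\leq0,\\ (k+1)8^y&\text{if }y>0.\end{cases}
\end{equation}
Note that $z(\ell)\geq k+1+2y$ for $y>0$.

\paragraph{Theorem \ref{thm:stairs}(a).}
The weights $b_rw_a$ lie in $[0,1]$ and have sum at most $\ell$. For $y\leq0$, Lemma \ref{lem:pack} gives $b_r\Psi(\ell)\leq k$. For $y>0$, we have $b_r\Psi(\ell)\leq\ell\leq z(\ell)$. These bounds hold for any $k$. Apply Eq.~\eqref{eq:margin} at the load $b_r\kappa$, which multiplies $\theta$ by $b_r$. Lemma \ref{lem:retrieve} at the load $\kappa$ gives $\eps_-\geq\est(b_r\kappa)$.

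\paragraph{Theorem \ref{thm:stairs}(b).}
It suffices to check $\Psi(\ell)\leq z(\ell)$. For $y\leq0$, this follows from Lemma \ref{lem:explicit}. For $y>0$, we use $(1-b_r)(k+2)\leq1$ to get $W\leq\ell/b_r\leq k+2+2y\leq z(\ell)+1$. Lemma \ref{lem:pack}, with the integer $\lceil\ell\rceil-1\leq z(\ell)$, then gives $\Pu(S>z(\ell))\leq2^{-\ell}$. Thus $\eps_-\geq\eps_k$. The case $k=1$ is the lower bound in part (c).

\paragraph{Theorem \ref{thm:end}.}
Fix $\delta\in(0,1)$ and suppose that $k+2\leq(2-\delta)4^r$, with $p$ large. By Lemma \ref{lem:sharp}, both $(Q_k)$ and $(Q_{k+1})$ hold. They give $\Psi(\ell)\leq z(\ell)$ for $y\leq0$ and for $0<y\leq1$, respectively. For $y>1$, we have $\Psi(\ell)\leq\ell/b_r\leq2\ell\leq z(\ell)$. Thus $\eps_-\geq\eps_k$. Together with the upper bound of Theorem \ref{thm:stairs}(a), this gives $\liminf k_p/4^p\geq1/2$.

\paragraph{Theorem \ref{thm:small}.}
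Suppose that $\Pu(S>z)>2^{-\ell}$. The uniform law on $\{S>z\}$ is then $\ell$-spread. If its means are $\mu_a'$, H\"older's inequality and Eq.~\eqref{eq:entropy} give
\[
z<\sum_a\mu_a^r\mu_a'\leq\|\mu\|_p^r\,\|\mu'\|_p\leq\ell/b_p.
\]
Hence $\Psi(\ell)\leq\ell/b_p$. The ratio $\theta/L$ decreases strictly from $\infty$ to $0$ on $(0,1)$. By Lemma \ref{lem:retrieve}, $\eps_-\geq\hat\eps$, where
\begin{equation}\label{eq:hat}
b_p\,\theta(\hat\eps)=L(\hat\eps).
\end{equation}
As $\kappa\to0$, we have $L(\hat\eps)\sim\log_2(1/\kappa)/r$ and $\hat\eps^{\,r}\sim rb_p\kappa/\log_2(1/\kappa)$.

\section{Upper bounds on the robustness}\label{app:attacks}

\subsection{Three tools}

The first tool shows that a state of sufficiently low energy cannot return to the teacher, whichever examples it comes to overlap with later. Define
\[
\Phi_c(\eps)=\kappa(1-\eps)^p+[\theta(\eps)+2]\eps^p.
\]

\begin{lemma}\label{lem:noreturn}
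Fix $\bar\eps\in(0,1)$ and $\gamma>0$. There is $c>0$ such that, whp, a trajectory from any state with $\eps\geq\bar\eps+\gamma$ and $\Phi\geq\Phi_c(\bar\eps)+\gamma$ keeps $\eps\geq\bar\eps$ until time $e^{cN}$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Choose a short window $[\bar\eps,\bar\eps+\gamma']\subset(0,1)$ with $\gamma'<\gamma$. Since $\Phi$ never decreases, Eq.~\eqref{eq:link} gives $T\geq\theta(\eps)+2+\gamma/3$ whenever the trajectory is in this window. Apply Lemma \ref{lem:expand} with $z=\theta(\eps)+\gamma/6$. By Eq.~\eqref{eq:link} and equidistribution, at least $(1+\gamma/12-o(1))|A|$ sites have $h_i<0$.

Inside the window, errors thus appear at least $1+c'$ times as fast as they disappear, and $(1+c')^{-|A|}$ is a supermartingale. Each entrance from above leads to a crossing with probability at most $e^{-c''N}$. With probability $1-o(1)$, there are at most $2Ne^{cN}$ updates by time $e^{cN}$. A union bound with $c<c''$ concludes the proof.
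\end{proof}

Call a set of sites $\tilde A$ \emph{based on} a fixed number $n$ of examples, relabelled $1,\dots,n$, if $\max_{a>n}|v_a(\tilde A)|=o(1)$. By Eq.~\eqref{eq:subg}, this holds whp for a set chosen independently of the other examples. Suppose also that $|A\triangle\tilde A|\leq\rho N$. On the indices $a>n$ of $\Gamma$, Lemma \ref{lem:fields}(a) gives $\|v(A)-v(\tilde A)\|_2\leq\sqrt{5\rho}$ and $\|v(\tilde A)\|_3=o(1)$. As $r\geq3$, the state $A$ satisfies
\begin{align}
h_i&=\kappa[1-\eps(\tilde A)]^r-\sum_{a\leq n}v_a(\tilde A)^rx_i^a+O(\rho)+o(1)\quad\text{at all but $o(N)$ sites},\label{eq:localh}\\
\Phi&=\kappa[1-\eps(A)]^p+\sum_{a\leq n}v_a(A)^p+O(\rho^2)+o(1).\label{eq:localphi}
\end{align}
We write $s_i=\sum_{a\leq n}x_i^a$.

\begin{lemma}\label{lem:trap}
Let $1\leq s\leq n$ have the parity of $n$, and put $\cC=\{i:s_i\geq s\}$. Let $u=2\Pu(\sum_ax_a\geq s)$ and $\mu=\E_0[x_1\mid\sum_ax_a\geq s]$. Suppose that
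\[
(s-2)\mu^r<\theta(u)<s\mu^r.
\]
For each small $\rho>0$, there is $\rho'>0$ such that, whp, a trajectory that reaches $|A\triangle\cC|\leq\rho'N$ keeps $|A\triangle\cC|\leq\rho N$ forever.
\end{lemma}

\begin{proof}
Let $d=|A\triangle\cC|/N$ and $\Phi_0=\kappa(1-u)^p+n(u\mu)^p$. Expanding Eq.~\eqref{eq:localphi} around $\cC$ gives
\[
\Phi-\Phi_0=\frac{2pu^r}{N}\Big(\sum_{i\in A\setminus\cC}-\sum_{i\in\cC\setminus A}\Big)[\mu^rs_i-\theta(u)]+O(d^2)+o(1).
\]
The bracket is positive on $\cC$ and negative elsewhere. For small $d$, we obtain $-Cd-o(1)\leq\Phi-\Phi_0\leq-cd+o(1)$. Since $\Phi$ never decreases, any $\rho'<c\rho/C$ works.
\end{proof}

The last tool compares the dynamics with a process in which each updated spin moves toward a fixed target. Given an initial set $A_0$ and a target $\cC$, both based on the same $n$ examples, let $\tilde A(t)$ consist of the sites of $\cC$ whose clock has rung and the sites of $A_0$ whose clock has not. Hoeffding's inequality on a fine time grid gives, with probability $1-o(1)$,
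\begin{equation}\label{eq:ideal}
v_a(\tilde A(t))=e^{-t}v_a(A_0)+(1-e^{-t})v_a(\cC)+o(1)
\end{equation}
uniformly in $a$ and in bounded $t$, and likewise for the size. In particular, $\tilde A(t)$ is based on the same examples.

\begin{lemma}\label{lem:track}
Suppose that, for $t\leq t_0$, the main term of Eq.~\eqref{eq:localh} at $\tilde A(t)$ is at most $-c$ on $\cC$ and at least $c$ elsewhere. Then $\sup_{t\leq t_0}|A(t)\triangle\tilde A(t)|=o(N)$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
Stop when the distance reaches $\rho N$, for a small fixed $\rho$. Before then, Eq.~\eqref{eq:localh} shows that an update can create a disagreement at only $o(N)$ sites. The expected number of disagreements created by time $t_0$ is $o(N)$, and Markov's inequality concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:few}]
Since $\max_a|m_a^*|=o(1)$, the initial state is based on $j$ examples. Take $\cC=\emptyset$. The main term of Eq.~\eqref{eq:localh} is at least $\kappa(1-\eps_0)^r-j\eps_0^r>0$. By Lemma \ref{lem:track}, the size at time $t$ is at most $e^{-t}\eps_0+o(1)$. For a large fixed $t$, this is safe by the lower bound of Theorem \ref{thm:stairs}(a).
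\end{proof}

\subsection{Subcube attacks}

\begin{proposition}\label{prop:cube}
Let $k\geq1$ and $u=2^{1-k}$. If $\theta(u)<k$ and $\theta(u)\neq k-2$, then $\eps_+\leq\eps_k$. The attack is based on $k$ examples.
\end{proposition}

\begin{proof}
Take $n=k$ and $\cC=\{i:s_i=k\}$. Fix $\eps_0<u$ slightly above $\eps_k$, so that $k-2<\theta(\eps_0)<k$. Let $A_0$ consist of $\lfloor\eps_0N/2\rfloor$ sites of $\cC$, chosen independently of the other examples. By Eq.~\eqref{eq:ideal}, the size of $\tilde A(t)$ and its $v_1,\dots,v_k$ are all $\tilde\eps(t)+o(1)$, where $\tilde\eps(t)=u-(u-\eps_0)e^{-t}$. The main term of Eq.~\eqref{eq:localh} is $\tilde\eps^{\,r}[\theta(\tilde\eps)-s_i]+o(1)$. Lemma \ref{lem:track} thus applies on every bounded interval $[0,t_0]$ with $\theta(\tilde\eps(t_0))>k-2$.

If $\theta(u)>k-2$, the trajectory comes arbitrarily close to $\cC$, and Lemma \ref{lem:trap} keeps it there.

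If $\theta(u)<k-2$, let $\bar\eps=\eps_{k-2}$, and define $\bar t$ by $\tilde\eps(\bar t)=\bar\eps$. For a small fixed $\delta$, apply Lemma \ref{lem:track} up to time $\bar t-\delta$. With probability $1-o(1)$, at most $3\delta N$ clocks ring during the next $2\delta$ units of time. By Eq.~\eqref{eq:localh}, during this period the field remains negative where $s_i=k$ and positive where $s_i\leq k-4$, except at $o(N)$ sites. As in Lemma \ref{lem:track}, the set $A(\bar t+\delta)$ therefore agrees, up to $o(N)$ sites, with the union of $\tilde A(\bar t+\delta)$ and some set of $yN/2$ sites with $s_i=k-2$.

Put $\eps'=\tilde\eps(\bar t+\delta)>\bar\eps$. Up to $o(1)$, this state has $\eps=\eps'+y$ and $\sum_{a\leq k}v_a=k\eps'+(k-2)y$. Lemma \ref{lem:fields}(c), convexity and $\theta(\bar\eps)=k-2$ give
\begin{align*}
\Phi&\geq\kappa(1-\bar\eps)^p+k\bar\eps^{\,p}+p\bar\eps^{\,r}\Big[\sum_{a\leq k}(v_a-\bar\eps)-(k-2)(\eps-\bar\eps)\Big]-o(1)\\
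&=\Phi_c(\bar\eps)+2p\bar\eps^{\,r}(\eps'-\bar\eps)-o(1).
\end{align*}
The unknown $y$ has cancelled, and Lemma \ref{lem:noreturn} applies. In both cases $\eps_0$ is unsafe, and we let $\eps_0\downarrow\eps_k$.
\end{proof}

Taking $k$ to be the step of a regular load proves the upper bounds in Theorem \ref{thm:stairs}(a) and (b). The proposition also applies with $k=1$ at every load, and with $k=2$ at every $\kappa<2$. This completes the proof of Theorem \ref{thm:stairs}.

\subsection{Hamming ball and sphere attacks}

\paragraph{Theorem \ref{thm:end}.}
Let $n=4^p/2$ and $k=n-2p$, and take $s=n-2$ in Lemma \ref{lem:trap}. Then
\[
u=(n+1)2^{1-n}=2^{-k}\Big(1+\frac1n\Big),\qquad \mu=\frac{n-1}{n+1},\qquad s\mu^r\geq(n-2)\Big(1-\frac{2r}{n+1}\Big)>k.
\]
Consider the nonempty open interval of loads defined by $\max\{k,(s-2)\mu^r\}<\theta(u)<s\mu^r$. These loads lie on step $k$, because
\[
\theta(2^{-k})\geq(1+1/n)^r\theta(u)>k+3k/n>k+1,\qquad \theta(2^{1-k})<\theta(u)/4<n/4<k.
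\]
Starting from $\cC$ itself, Lemma \ref{lem:trap} gives $\eps_+\leq u$. Since $\theta(u)>k$, we have $u<\eps_k$. Eq.~\eqref{eq:exact} thus fails on this interval, and $k_p\leq4^p/2-2p$. With Appendix \ref{app:retrieval}, this proves the theorem.

\paragraph{Theorem \ref{thm:small}.}
Fix $\gamma\in(0,1/2)$. Let $\eps_0=(1+\gamma)\hat\eps$, with $\hat\eps$ as in Eq.~\eqref{eq:hat}, and put $L=L(\eps_0)$. Let $\hat\mu$ attain the minimum $b_p$, and choose
\[
n=\Big\lfloor\frac{(1-\gamma)L}{D(\hat\mu)}\Big\rfloor,\qquad j=\Big\lceil\frac{n(1-\hat\mu)}2\Big\rceil,\qquad \mu=1-\frac{2j}n.
\]
For small $\kappa$, we have $0<\mu\leq\hat\mu$. The limiting fraction of sites with $s_i=n\mu$ is then
\[
2^{-n}\binom nj\geq\frac{2^{-nD(\mu)}}{n+1}>2^{-L}=\frac{\eps_0}2.
\]
Flip any $\lfloor\eps_0N/2\rfloor$ of them. Then $\sum_{a\leq n}v_a=n\mu\eps$. By convexity and Lemma \ref{lem:fields}(c), as $N\to\infty$,
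\[
\Phi\geq\kappa(1-\eps_0)^p+n\mu^p\eps_0^p-o(1).
\]
As $\kappa\to0$, we have $n\mu^p\sim(1-\gamma)L/b_p$ and $\theta(\eps_0)\sim(1+\gamma)^{-r}L/b_p$, with $L\to\infty$. Since $1-\gamma>(1+\gamma)^{-3}$, it follows that $n\mu^p>\theta(\eps_0)+2$ at every sufficiently small load. Lemma \ref{lem:noreturn}, with $\bar\eps$ slightly below $\eps_0$, shows that $\eps_0$ is unsafe. Hence $\hat\eps\leq\eps_-\leq\eps_+\leq(1+\gamma)\hat\eps$ for small $\kappa$, which proves the theorem.

\end{document}
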